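# A Short Proof of the Regret Bound for Co-evolutionary Bandit Learning in Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A player in an unknown zero-sum matrix game must learn the payoffs while an opponent tries to exploit its errors. Lin (2025) introduced COEBL, an evolutionary algorithm for this task, and stated that its Nash regret over $T\ge 2m^2$ rounds of an $m\times m$ game is at most $2\sqrt{2cTm^2\log(2T^2m^2)}$ for every mutation rate $c\ge 8$.

We give a short, self-contained proof of this theorem, including its constant. The proof uses one lemma, which bounds the expected distance from the error of a mutated entry to an explicit interval. There is no division into successful and failed runs, and sampling noise and mutation are handled together. The argument closes three gaps in the original analysis. It also gives the same bound for $c\ge7$, and a bound of the same order for $c\ge4$.

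## 1 Introduction

### 1.1 Two-Player Zero-Sum Games

In the game with payoff matrix $A\in\mathbb R^{m\times m}$, one player picks a row $i$, the other picks a column $j$, and the second pays $A_{ij}$ to the first. By randomising, the row player can secure the value

$$V_A^*:=\max_{x\in\Delta_m}\min_{y\in\Delta_m}x^\top Ay .$$

Under bandit feedback, $A$ is hidden, and each round reveals only the two actions and a noisy payoff. The Nash regret measures how far the total reward falls short of $TV_A^*$.

### 1.2 Evolutionary Bandit Learning

Competitive Co-evolutionary Bandit Learning (COEBL), due to Lin (2025), adds a Gaussian mutation with positive mean to each empirical payoff. It solves the mutated game, and a selection step compares the solution with the current policy. The main difficulty in the analysis is dependence. The policy is computed from the noise and the mutations, so neither need have mean zero at the entry that is played.

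### 1.3 Contributions

We reprove the main theorem of Lin (2025) for the same algorithm and under the same assumptions. To each entry we attach an interval $[0,w]$, and we call the distance from the entry's error to this interval its *excess*. The proof rests on the inequality

$$\text{expected regret in a round}\;\le\;\mathrm E(\text{width }w\text{ of the played entry})+\mathrm E(\text{total excess of all entries}).$$

The widths are summed by counting visits. The total excess does not involve the current actions, so the dependence above causes no difficulty, and one exponential moment bounds it. The result covers $c\ge7$, which confirms Lin's conjecture that the theorem extends below $c=8$.

### 1.4 Related Works

#### Regret Analysis of Bandit Learning in Matrix Games

The closest arguments are Lin's proof and the analysis of UCB by O'Donoghue, Lattimore and Osband (2021), on which it is modelled. Both separate the runs in which all estimates are optimistic from the other runs. We keep their comparison between the estimated and true games and their counting of visits, but we do not need this separation. We know of no other proof of the COEBL bound.

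For different algorithms, Maiti, Jamieson and Ratliff (2023) obtain instance-dependent polylogarithmic Nash regret under bandit feedback in $2\times2$ games, and Zhang (2026) does so in all dimensions. Those results do not bound the regret of COEBL.

#### Confidence Bounds in Expectation

Paying for the expected violation of a confidence bound is an established technique in multi-armed bandits. It appears in the analyses of Thompson Sampling by Russo and Van Roy (2014), Bubeck and Liu (2013) and Slivkins (2019, Section 3.3), and we borrow it from there. The exponential supermartingale used below is also standard (Lattimore and Szepesvári, 2020). Our contribution is to apply these tools to the mutated game, with an interval narrow enough to give the stated constant.

## 2 Preliminaries

### 2.1 Notations

Let $[m]=\{1,\dots,m\}$, and let $\Delta_m$ be the set of probability vectors on $[m]$. We use $1\vee n=\max(1,n)$ and $s_+=\max(s,0)$. Logarithms are natural. Throughout,

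$$a:=\sqrt{\log(2T^2m^2)},\qquad\text{so that}\qquad e^{-a^2/2}=\frac1{\sqrt2\,Tm}.$$

### 2.2 Two-Player Zero-Sum Games and Nash Regret

In round $t$, the row player computes a policy $x_t\in\Delta_m$. The opponent chooses a column $j_t$, and may use $A$, the history, $x_t$ and even the current mutations. Given all this, the row $i_t$ is drawn from $x_t$. The row player observes $i_t$, $j_t$ and $r_t=A_{i_tj_t}+\eta_t$. The noise $\eta_t$ is independent of everything that precedes it, including $(i_t,j_t)$.

**Definition 1** (Nash Regret; O'Donoghue et al., 2021). The Nash regret of an algorithm ALG is

$$\mathcal R(A,\mathrm{ALG},T):=\mathrm E\sum_{t=1}^T(V_A^*-r_t).$$

Its worst-case Nash regret is the supremum over all admissible matrices and all opponents.

## 3 Co-evolutionary Bandit Learning

### 3.1 Learning in Games and COEBL

Let $n^t_{ij}$ count the plays of $(i,j)$ before round $t$, and put $k^t_{ij}=1\vee n^t_{ij}$. Let $\bar A^t_{ij}$ be the average reward of those plays. For an unplayed entry we take $\bar A^t_{ij}=0$, although any value in $[0,1]$ would do. Define $\mathrm{Fitness}(x,B)=\min_{y\in\Delta_m}x^\top By$.

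**Algorithm 1** (COEBL; Lin, 2025). Start from the uniform policy $x_0$. In each round $t=1,\dots,T$:

1. *Mutation.* Draw fresh independent $z^t_{ij}\sim\mathcal N(0,1)$ and set
$$\tilde A^t_{ij}=\bar A^t_{ij}+\frac{\sqrt c\,a}{\sqrt{k^t_{ij}+1}}+\frac{z^t_{ij}}{k^t_{ij}}\qquad(i,j\in[m]).$$
2. *Selection.* Find a maximiser $x'$ of $\mathrm{Fitness}(\cdot,\tilde A^t)$ over $\Delta_m$. Set $x_t=x'$ if $\mathrm{Fitness}(x',\tilde A^t)>\mathrm{Fitness}(x_{t-1},\tilde A^t)$, and $x_t=x_{t-1}$ otherwise.
3. *Play.* Draw $i_t\sim x_t$, observe $j_t$ and $r_t$, and update the counts and averages.

### 3.2 Regret Analysis of COEBL

The assumption is that of Lin (2025).

> **(A)** $A\in[0,1]^{m\times m}$, and the noise satisfies $\mathrm E\,\eta_t=0$ and $\mathrm E\,e^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

Define the *error*, *width* and *excess* of an entry by

$$D^t_{ij}=\tilde A^t_{ij}-A_{ij},\qquad w^t_{ij}=\frac{(\sqrt c+1)\,a}{\sqrt{k^t_{ij}}},\qquad \varepsilon^t_{ij}=(-D^t_{ij})_++(D^t_{ij}-w^t_{ij})_+ .$$

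Thus $\varepsilon^t_{ij}$ is the distance from $D^t_{ij}$ to $[0,w^t_{ij}]$.

**Lemma 1.** *Assume (A), $c\ge4$ and $a\ge3$. Then, for all $t\in[T]$ and $i,j\in[m]$,*

$$\mathrm E\,\varepsilon^t_{ij}\le\frac1{2m\sqrt T}.$$

**Theorem 2** (Main Result). *Assume (A) and $T\ge2m^2\ge2$. For every $c\ge4$ and every opponent,*

$$\mathcal R(A,\mathrm{COEBL},T)\le\Big(2\sqrt c+\frac{13}6\Big)\sqrt{Tm^2\log(2T^2m^2)}. \tag{1}$$

*For $c\ge7$, and hence for all $c\ge8$, the worst-case Nash regret is therefore at most*

$$2\sqrt{2cTm^2\log(2T^2m^2)}.$$

*Sketch of Proof.* In the mutated game, $x_t$ is at least as fit as a maximin policy of $A$. The expected regret of a round is therefore at most $\mathrm E\,w^t_{i_tj_t}+\sum_{i,j}\mathrm E\,\varepsilon^t_{ij}$. On every run, the played widths sum to at most $2(\sqrt c+1)\,am\sqrt T$. By Lemma 1, the excesses add at most $m\sqrt T/2$. Appendix A contains both proofs in full. ∎

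The proof does not rely on the following three steps of the argument in the arXiv version of Lin (2025), which are not justified there.

1. The error $\tilde A^t-A$ is equated with the mutation, which leaves out the sampling error $\bar A^t-A$. The same term is missing from the proof of Theorem 1 in the arXiv version of O'Donoghue et al. (2021).
2. The variables $z^t_{ij}$ are treated as centred after being weighted by $x_t$, although $x_t$ is computed from them.
3. A tail bound for one entry with a fixed sample size is used for all $m^2$ entries at once, with random sample sizes.

The direct repair is to use Lin's confidence level on both sides of each estimate, but this loses the constant. At $c=8$ it allows deviations of $\sqrt2\,a$ standard units. The coefficient of $am\sqrt T$ then becomes $2(\sqrt8+\sqrt2)>8$, whereas the theorem asserts $8$. We can work with $a$ standard units because a violation is charged only its size, and this size shrinks as the entry is sampled.

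## 4 Conclusion and Discussion

The regret bound for COEBL follows from one estimate of the expected excess and a count of visits. Selection enters only through the fact that $x_t$ is maximin for the mutated game, so the theorem holds for any rule that breaks ties among maximin policies. We have not tried to optimise the thresholds on $c$. In particular, the value $c=2$ used in Lin's Rock-Paper-Scissors experiments is not covered.

## References

- S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson Sampling. *NeurIPS*, 2013. arXiv:1304.5758.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- S. Lin. Randomised optimism via competitive co-evolution for matrix games with bandit feedback. *IJCAI*, pages 8894–8902, 2025. arXiv:2505.13562.
- A. Maiti, K. Jamieson and L. J. Ratliff. On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233, 2023.
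- B. O'Donoghue, T. Lattimore and I. Osband. Matrix games with bandit feedback. *UAI*, PMLR 161:279–289, 2021. arXiv:2006.05145.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4):1221–1243, 2014.
- A. Slivkins. *Introduction to Multi-Armed Bandits*. arXiv:1904.07272, 2019.
- Y. Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026.

## A Appendix: Omitted Proofs

Both proofs use the bound

$$\sum_{n=0}^{M-1}\frac1{\sqrt{1\vee n}}\le2\sqrt M\qquad(M=0,1,2,\dots). \tag{2}$$

For $M\ge1$, it holds because the sum is at most $2+\int_1^M s^{-1/2}\,ds$.

### A.1 Proof of Lemma 1

Fix $t,i,j$ and drop these indices. Write $N=n^t_{ij}$, so that $k=1\vee N$. Put

$$Z=\frac{k(\bar A-A)+z}{\sqrt{k+1}},\qquad u=\sqrt{\frac k{k+1}},\qquad\text{so that}\qquad \sqrt k\,D=\sqrt c\,au+\frac Zu .$$

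Since $1/2\le u^2\le1$ and $\sqrt c\ge2$,

$$\sqrt c\,u-\frac1u\ge0,\qquad (\sqrt c+1)-\Big(\sqrt c\,u+\frac1u\Big)=(1-u)\Big(\sqrt c-\frac1u\Big)\ge0 .$$

Hence $D\in[0,w]$ whenever $|Z|\le a$. As a function of $Z$, the error $D$ has slope $1/(u\sqrt k)\le\sqrt{2/k}$. Together with $s_+\le e^{as}/(ea)$, this gives

$$\varepsilon\le\sqrt{\frac2k}\,(|Z|-a)_+\le\sqrt{\frac2k}\;\frac{e^{-a^2}}{ea}\,\big(e^{aZ}+e^{-aZ}\big). \tag{3}$$

We claim that, for each fixed $n\ge0$ and either sign,

$$\mathrm E\big(e^{\pm aZ}\,\mathbf 1_{\{N=n\}}\big)\le e^{a^2/2}. \tag{4}$$

Set $\lambda=\pm a/\sqrt{(1\vee n)+1}$, and let $I_s$ indicate that the entry is played in round $s$. By (A) and successive conditioning, the positive random variable

$$e^{\lambda z-\lambda^2/2}\prod_{s<t}e^{I_s(\lambda\eta_s-\lambda^2/2)}$$

has mean at most $1$. If $n\ge1$, it equals $e^{\pm aZ-a^2/2}$ on $\{N=n\}$, which proves (4). If $n=0$, then on $\{N=0\}$ we have $|\bar A-A|\le1$ and so $\pm aZ\le|\lambda|+\lambda z$. Since $|\lambda|=a/\sqrt2\ge2$, the left side of (4) is at most $e^{|\lambda|+\lambda^2/2}\le e^{\lambda^2}=e^{a^2/2}$.

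Now take expectations in (3), sum over the values of $N$, and apply (4) and (2):

$$\mathrm E\,\varepsilon\le\frac{2\sqrt2\,e^{-a^2/2}}{ea}\sum_{n=0}^{T-1}\frac1{\sqrt{1\vee n}}\le\frac4{ea\,m\sqrt T}\le\frac1{2m\sqrt T}.$$

The last step uses $ea\ge3e>8$. ∎

### A.2 Proof of Theorem 2

If $T\le64$, the regret is at most $T\le8\sqrt T$. This gives (1), whose right side is at least $6\sqrt{T\log8}>8\sqrt T$. So assume $T>64$. Then $a^2>13\log2>9$, and Lemma 1 applies.

In either branch of the selection step, $x_t$ maximises $\mathrm{Fitness}(\cdot,\tilde A^t)$. Let $x^*$ be a maximin policy of $A$. Given $\tilde A^t$, $x_t$ and $j_t$, the row $i_t$ has law $x_t$, so

$$\mathrm E\,\tilde A^t_{i_tj_t}\ge\mathrm E\,\mathrm{Fitness}(x_t,\tilde A^t)\ge\mathrm E\,\mathrm{Fitness}(x^*,\tilde A^t)\ge V_A^*-\sum_{i,j}\mathrm E(-D^t_{ij})_+ .$$

Moreover, on every run,

$$\tilde A^t_{i_tj_t}-A_{i_tj_t}\le w^t_{i_tj_t}+\sum_{i,j}(D^t_{ij}-w^t_{ij})_+ .$$

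Since $\mathrm E\,r_t=\mathrm E\,A_{i_tj_t}$, these two inequalities give

$$\mathrm E(V_A^*-r_t)\le\mathrm E\,w^t_{i_tj_t}+\sum_{i,j}\mathrm E\,\varepsilon^t_{ij}. \tag{5}$$

Let $M_{ij}$ be the total number of plays of $(i,j)$, so that $\sum_{i,j}M_{ij}=T$. At these plays, the count $n^t_{ij}$ takes the values $0,\dots,M_{ij}-1$. By (2) and the Cauchy–Schwarz inequality,

$$\sum_{t=1}^Tw^t_{i_tj_t}\le2(\sqrt c+1)\,a\sum_{i,j}\sqrt{M_{ij}}\le2(\sqrt c+1)\,am\sqrt T .$$

Summing (5) over $t$, and using Lemma 1 and $a\ge3$, we obtain

$$\mathcal R(A,\mathrm{COEBL},T)\le2(\sqrt c+1)\,am\sqrt T+\frac{m\sqrt T}2\le\Big(2\sqrt c+\frac{13}6\Big)am\sqrt T ,$$

which is (1). Finally, if $c\ge7$, then $2\sqrt{2c}-2\sqrt c\ge(2\sqrt2-2)\sqrt7>2.19>13/6$. This proves the second bound. ∎
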